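# Transform Learning from a Single Realization: Minimax Rate, Optimality of TL-NMF, and the Cost of Joint-Diagonalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transform-learning nonnegative matrix factorization (TL-NMF) estimates an orthogonal $M\times M$ transform together with a rank-$K$ model for the variances of $N$ transformed frames. Its existing guarantees require many realizations of the data, although usually only one is recorded. We determine how well the transform can be learned from one realization of the Gaussian composite model. For all $2\le K\le M\le N$, the minimax error is $M/N+\sqrt{K/N}$ up to logarithmic factors, with no separation, incoherence or smoothness assumption. TL-NMF attains this rate whenever $KN\le M^2$. The two-step method based on joint-diagonalization (JD+NMF) has worst-case error of exact order $\sqrt{M/N}$, however small the rank. We also construct an estimator that attains the minimax rate in every regime, and a polynomial-time method that loses at most a factor $K$, up to logarithms.**

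***Index Terms*—Transform learning, nonnegative matrix factorization, joint-diagonalization, minimax estimation, incidental parameters, semidefinite programming.**

## I. Introduction

Consider a matrix $Y\in\mathbb R^{M\times N}$ whose columns, called frames, are independent Gaussian vectors

$$y_n\sim\mathcal N(0,\Sigma_n),\qquad \Sigma_n=\bar\Phi^\top\mathrm{Diag}(\bar v_n)\bar\Phi,\qquad \bar V=\bar W\bar H. \tag{1}$$

The transform $\bar\Phi$ is orthogonal, its rows are called atoms, and the nonnegative factors $\bar W,\bar H$ have inner dimension $K$. This is the Gaussian composite model of audio signal processing [2], with an unknown transform. Given $\epsilon>0$, TL-NMF [1], [3], [4] estimates it through

$$(\Phi^*,W^*,H^*)\in\arg\min\ \mathcal C,\qquad \mathcal C=\sum_{m,n}\frac{[\Phi Y]_{mn}^2+\epsilon}{[WH]_{mn}+\epsilon}+\log\big([WH]_{mn}+\epsilon\big). \tag{2}$$

Here $\Phi$ is orthogonal, $W\in\mathbb R_+^{M\times K}$ has columns of unit $\ell_1$-norm, and $H\in\mathbb R_+^{K\times N}$. The JD+NMF method of Zhang, Soubies and Févotte [1] first minimizes the joint-diagonalization (JD) criterion of Pham and Cardoso [5],

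$$\Phi^\bullet\in\arg\min_{\Phi\in\mathcal O(M)}\mathcal L(\Phi),\qquad \mathcal L(\Phi)=\sum_{m,n}\log\big([\Phi Y]_{mn}^2+\epsilon\big), \tag{3}$$

and fits the factors afterwards. Both problems have solutions [1, Thm. 1].

The available theory concerns the variant in which $[\Phi Y]_{mn}^2$ is averaged over $S$ independent realizations. Identifiability for $S=\infty$ is proved in [4], and [1] shows that the gap between the objective values of the two methods vanishes as $S\to\infty$. For the usual case $S=1$, the experiments of [1] suggest that TL-NMF still works while JD+NMF deteriorates. To our knowledge, no finite-sample guarantee is known for either method in this case. The difficulty is that each covariance is seen through a single vector, and each frame brings $K$ new unknowns, as in the Neyman–Scott problem [6]. Three questions arise.

- How many frames are needed to learn the transform from one realization?
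- Does TL-NMF reach this limit, and does JD+NMF provably miss it?
- Can the transform be learned in polynomial time?

*Contributions and Outline:* Table I summarizes our answers. Section II defines the error measures and states two matrix lemmas. Section III gives a lower bound for all estimators (Theorem 1), a guarantee for TL-NMF (Theorem 2), and the exact rate of JD+NMF (Theorem 3). It ends with an estimator that matches the lower bound in every regime (Theorem 4). Section IV presents the polynomial-time method (Theorem 5).

**Table I.** Rates for $2\le K\le M\le N$ and fixed $\epsilon$, up to logarithmic factors.

| Method | Worst-case error | Frames needed at separation $\delta$ |
|---|---|---|
| Best possible | $M/N+\sqrt{K/N}$ | $M/\delta^2+K/\delta^4$ |
| TL-NMF | at most $M/N+K/M$ | $M/\delta^2$, if $\delta^2\gg K/M$ |
| JD+NMF | $\sqrt{M/N}$ | $M/\delta^4$ |
| Algorithm 1 | at most $KM/N+K/\sqrt N$ | at most $KM/\delta^2+K^2/\delta^4$ |

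The closest results outside TL-NMF concern source separation. Nonstationary Gaussian sources are studied in fixed dimension in [5], [7], by pooling neighboring samples. Auddy and Yuan [8] obtain minimax rates and computational limits for high-dimensional independent component analysis (ICA), and [9] studies the sample complexity of ICA with several environments. In (1), the order of the frames carries no information, and no grouping of them is given. The only structure is the rank of $\bar V$, which makes the source energies vary together.

*Notations:* The columns and rows of $V$ are $v_n$ and $\underline v_a$, and the rows of $\Phi$ are $\phi_m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\circ$ denotes entrywise operations. We write $\mathrm{diag}(A)$ for the diagonal of $A$, and set

$$\mathrm{off}(A)=A-\mathrm{Diag}(\mathrm{diag}A),\qquad \widetilde A=A-\tfrac23\mathrm{Diag}(\mathrm{diag}A).$$

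The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

## II. Preliminaries

### A. Model Class and Error Measures

Throughout, $2\le M\le N$, $1\le K\le M$ and $0<\epsilon\le1$. The class $\mathcal M_K$ consists of all models (1) with $\bar V\in[0,1]^{M\times N}$. Statements about optimizers hold for every measurable choice of a global optimizer.

We assess a transform by the off-diagonal criterion of [10], evaluated on the true covariances:

$$\mathcal E(\Phi)=\frac1{MN}\sum_n\|\mathrm{off}(\Phi\Sigma_n\Phi^\top)\|_F^2\in[0,1].$$

Atoms with equal rows in $\bar V$ are identifiable only through their span [4]. Let $E_1,E_2,\dots$ be these spans, and define

$$\rho^2(\Phi)=\frac1M\sum_m\min_j\mathrm{dist}^2(\phi_m,E_j).$$

When the rows of $\bar V$ are distinct, this is the mean squared sine between a learned atom and the nearest true atom. A model is *$\delta$-separated* if any two unequal rows of $\bar V$ are at distance at least $\delta\sqrt N$.

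**Lemma 1.** *Let $D=\Phi\bar\Phi^\top$. For every $U\in\mathbb R^{M\times N}$,*

$$MN\,\mathcal E(\Phi)=\tfrac12\sum_{m,a,b}d_{ma}^2d_{mb}^2\|\underline{\bar v}_a-\underline{\bar v}_b\|^2, \tag{4}$$

$$MN\,\mathcal E(\Phi)\le\sum_n\|\Phi^\top\mathrm{Diag}(u_n)\Phi-\Sigma_n\|_F^2=\sum_{m,a,n}d_{ma}^2(u_{mn}-\bar v_{an})^2. \tag{5}$$

*In a $\delta$-separated model, $\rho^2\le2\mathcal E/\delta^2$.*

*Proof.* The squared norm of row $m$ of $\mathrm{off}(\Phi\Sigma_n\Phi^\top)$ is the variance of $\bar v_{an}$ when $a$ has law $(d_{ma}^2)_a$. This gives (4). The inequality in (5) follows by conjugating with $\Phi$, and the equality by expanding $\mathrm{Diag}(u_n)D-D\,\mathrm{Diag}(\bar v_n)$.

Let $p_{mj}$ be the squared norm of the projection of $\phi_m$ on $E_j$. By (4), $\mathcal E\ge\frac{\delta^2}{2M}\sum_m(1-\sum_jp_{mj}^2)$. The last claim then follows from

$$1-\max_jp_{mj}\le1-\sum_jp_{mj}^2\le2\big(1-\max_jp_{mj}\big).\qquad\blacksquare \tag{6}$$

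### B. Two Matrix Lemmas

The first lemma refines Fiedler's lower bound on the determinant of a sum [11]. It allows us to analyze (2) without any lower bound on the variances.

**Lemma 2.** *Let $A,B$ be positive definite, with orthonormal eigenvectors $a_i,b_j$ and eigenvalues $\alpha_i,\beta_j$. Then*

$$\log\det(A+B)\ge\sum_{i,j}\langle a_i,b_j\rangle^2\log(\alpha_i+\beta_j).$$

The second lemma allows us to exploit the rank without estimating $\bar H$. Define

$$\mathcal P=\{P=P^\top\in\mathbb R^{M\times M}:\ 0\preceq P\preceq I,\ \mathrm{tr}P\le33K,\ |P_{ab}|\le\tfrac14\text{ for }a\ne b\}.$$

For $P\in\mathcal P$ and a symmetric matrix $A$ with $s=\mathrm{diag}(A)$, put

$$\Delta_P(A)=s^\top(I-P)s+\sum_{a\neq b}(1-2P_{ab})A_{ab}^2 .$$

The constraints on $P$ give

$$\|(I-P)s\|^2+\tfrac12\|\mathrm{off}(A)\|_F^2\le\Delta_P(A)\le\tfrac32\|A\|_F^2. \tag{7}$$

**Lemma 3.** *(i) If $x\sim\mathcal N(0,A)$, then $\mathbb E\,(x^{\circ2})^\top\widetilde Px^{\circ2}=\|A\|_F^2-\Delta_P(A)$.*

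*(ii) If $\mathrm{rank}\,\bar V\le K$, there is $\bar P\in\mathcal P$ of rank at most $33K$ with $\bar P\bar V=\bar V$.*

Both lemmas are proved in Appendix A.

## III. Learning the Transform from One Realization

### A. A Limit for All Estimators

**Theorem 1.** *Let $K\ge2$ and $0<\delta^2\le c\,(M/N+\sqrt{K/N})$. For every estimator $\hat\Phi$, some $\delta$-separated model in $\mathcal M_K$ has $\mathbb E\rho^2(\hat\Phi)\ge1/40$. Consequently,*

$$\inf_{\hat\Phi}\sup_{\mathcal M_K}\mathbb E\,\mathcal E(\hat\Phi)\ge c\Big(\frac MN+\sqrt{\frac KN}\Big).$$

*For $K=1$, both statements hold without the square-root term.*

The proof is in Appendix B. The first term is present even if $\bar V$ is known. The second is the price of not knowing $\bar H$.

### B. When Is TL-NMF Optimal?

Let $\Sigma_n^*=\Phi^{*\top}\mathrm{Diag}(\min(W^*h_n^*,1))\Phi^*$, where the minimum is entrywise.

**Theorem 2.** *For every model in $\mathcal M_K$, the solutions of (2) satisfy*

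$$\mathbb E\,\mathcal E(\Phi^*)\le\frac1{MN}\sum_n\mathbb E\|\Sigma_n^*-\Sigma_n\|_F^2\le C\Big(\frac MN+\frac KM\Big)\log\frac N\epsilon .$$

The proof is in Appendix C. If $KN\le M^2$, then $K/M\le M/N$. Unmodified TL-NMF is therefore minimax optimal, up to one logarithm, whenever $H$ has no more entries than $\Phi$. The dependence on $\epsilon$ is only logarithmic, which matters because values as small as $10^{-8}$ are used in [1].

### C. What Does JD+NMF Lose?

**Theorem 3.** *There are constants $c,C,M_0$ depending only on $\epsilon$ such that, for $M\ge M_0$ and every $K$,*

$$c\sqrt{M/N}\le\sup_{\mathcal M_K}\mathbb E\,\mathcal E(\Phi^\bullet)\le C\sqrt{M/N}.$$

*More precisely, whenever $0<\delta^2\le c\sqrt{M/N}$, some $\delta$-separated model of rank one has $\mathbb E\rho^2(\Phi^\bullet)\ge c$.*

The proof is in Appendix D. The lower bound concerns global minimizers, so a better solver for (3) cannot avoid it.

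The two methods can thus be separated on the same data. Fix $K$ and $\epsilon$, and take $N=M^2$ and $\delta^2=c/\sqrt M$. On the model of Theorem 3, Lemma 1 and Theorem 2 give

$$\mathbb E\rho^2(\Phi^*)=O\big(\log M/\sqrt M\big),\qquad\text{whereas}\qquad\mathbb E\rho^2(\Phi^\bullet)\ge c .$$

**Remark 1.** The mechanism can be described informally. Mixing atoms whose variances differ by $\delta$ raises the mean of either criterion by about $\delta^2$ per coefficient. In (2), with the factors held at their true values, the fluctuation is of order $\delta$. In (3) it remains of order one. This accounts for the difference between $\delta^{-2}$ and $\delta^{-4}$ in Table I.

### D. An Optimal Estimator for All Regimes

The term $K/M$ in Theorem 2 comes from fitting the activations, and it does not decrease with $N$. We avoid it with a contrast that contains no activations. Let $\psi(x)=\min(x^2,12\log N)$, applied entrywise, and define

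$$(\Phi^\diamond,P^\diamond)\in\arg\max_{\Phi\in\mathcal O(M),\,P\in\mathcal P}\ \mathcal J(\Phi,P),\qquad\mathcal J(\Phi,P)=\sum_n\psi(\Phi y_n)^\top\widetilde P\,\psi(\Phi y_n). \tag{8}$$

By Lemma 3, the mean of the untruncated contrast is largest at $(\bar\Phi,\bar P)$. The trace constraint limits its fluctuations.

**Theorem 4.** *For every model in $\mathcal M_K$,*

$$\mathbb E\,\mathcal E(\Phi^\diamond)\le C\Big(\frac MN+\sqrt{\frac KN}\Big)\log^2N .$$

The proof is in Appendix E. Together with Theorem 1, this determines the minimax rate within a factor $\log^2N$ for all $2\le K\le M\le N$.

**Remark 2.** With $P=I$, (8) is a truncated form of the classical fourth-power contrast (see [8], [12]). Correlations between source energies were used for separation in [13]. The new ingredient is the optimization over $\mathcal P$. Lemma 3(ii) makes it valid without any incoherence condition on $\bar W$.

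## IV. A Polynomial-Time Method

Problems (2) and (8) are nonconvex, and the existing TL-NMF solvers [1], [14] are local methods. We now give a relaxation with a global guarantee.

For a symmetric matrix $B$, let $B\otimes B$ be the operator $X\mapsto\langle B,X\rangle B$ on symmetric matrices. Every positive semidefinite operator on this space has the form $\mathcal G=\sum_kB_k\otimes B_k$. Define

$$\mathcal W(\mathcal G):\ X\mapsto\sum_k\big(\langle B_k,X\rangle B_k+2B_kXB_k\big),$$

which is linear in $\mathcal G$. By Wick's formula, the operator

$$\mathcal T=\frac1N\sum_n(y_ny_n^\top)\otimes(y_ny_n^\top)$$

has mean $\mathcal W\big(\frac1N\sum_n\Sigma_n\otimes\Sigma_n\big)$. The map $\mathcal W$ is not injective. However, Lemma 3 provides a dual certificate showing that trace minimization selects a nearly commuting family.

> **Algorithm 1: Semidefinite transform learning**
>
> **In:** $Y$, $K$.
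> 1. Minimize $\mathrm{tr}\,\mathcal G+110K\,\|\mathcal W(\mathcal G)-\mathcal T\|$ over $\mathcal G\succeq0$, to additive accuracy $1/N$.
> 2. Factor the result as $\hat{\mathcal G}=\sum_k\hat B_k\otimes\hat B_k$.
> 3. Apply Lemma 4 to $(\hat B_k)$ with $\gamma=1/N$.
>
> **Out:** the resulting orthogonal matrix $\hat\Phi$.

The last step is an auxiliary rounding procedure built from standard tools. Running times count operations on real numbers.

**Lemma 4.** *Given symmetric $B_1,\dots,B_J$ and $\gamma>0$, a randomized algorithm returns $\Phi\in\mathcal O(M)$ with the following property. For any fixed commuting symmetric $A_1,\dots,A_J$, with probability at least $0.9$,*

$$\sum_k\|\mathrm{off}(\Phi A_k\Phi^\top)\|_F^2\le C\log^3M\,\Big(\gamma+\sum_k\|B_k-A_k\|_F^2\Big).$$

*Its expected running time is polynomial in $M$, $J$ and $\log(2+\sum_k\|B_k\|_F^2/\gamma)$.*

**Theorem 5.** *For every model in $\mathcal M_K$, Algorithm 1 runs in expected time polynomial in $N$. With probability at least $3/4$,*

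$$\mathcal E(\hat\Phi)\le CK\Big(\frac MN+\frac1{\sqrt N}\Big)\log^7N .$$

Both results are proved in Appendix F. For bounded $K\ge2$, this is the minimax rate up to logarithms.

## V. Discussion and Concluding Remarks

One realization suffices to learn the transform, and the low-rank constraint has a measurable value. Up to logarithms, the best achievable error interpolates between $M/N+1/\sqrt N$ at rank two and $\sqrt{M/N}$ at full rank. JD+NMF pays the full-rank price even on rank-one data. TL-NMF is optimal for $N\le M^2/K$, and it has the smaller worst-case error throughout $M\ll N\ll M^3/K^2$. This gives a rigorous counterpart to the advantage observed in [1].

These results are worst-case statements about model (1), with unoptimized constants. They do not cover the music example of [1], which is non-Gaussian and has $N<M$. We have not determined whether the term $K/M$ in Theorem 2 is necessary. Nor do we know whether polynomial-time methods must lose a power of $K$, although the low-degree barrier for ICA in [8] suggests so.

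## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* For $t\ge0$, set $X=(A+B+tI)^{-1}$, $x_{ij}=a_i^\top Xb_j$ and $d_{ij}=\langle a_i,b_j\rangle$. Then

$$\mathrm{tr}X=2\,\mathrm{tr}X-\mathrm{tr}\big(X(A+B+tI)X\big)=\sum_{i,j}\big(2d_{ij}x_{ij}-(\alpha_i+\beta_j+t)x_{ij}^2\big)\le\sum_{i,j}\frac{d_{ij}^2}{\alpha_i+\beta_j+t}.$$

Integrate over $[0,T]$ and let $T\to\infty$. The terms $M\log T$ cancel because $\sum d_{ij}^2=M$, and the claim remains.

*Lemma 3.* Part (i) follows from $\mathbb Ex_a^2x_b^2=s_as_b+2A_{ab}^2$ and $\mathbb Ex_a^4=3s_a^2$.

For (ii), let $R$ be the projector on the orthogonal complement of the range of $\bar V$. Let $G=\{a:R_{aa}\ge31/32\}$, and let $I_G$ be the corresponding coordinate projector. Since $\mathrm{tr}(I-R)\le K$, we have $|G^c|\le32K$. Define

$$\bar P=I-RI_GR=(I-R)+RI_{G^c}R.$$

Then $0\preceq\bar P\preceq I$, $\bar P\bar V=\bar V$, and $\mathrm{tr}\bar P\le\mathrm{rank}\,\bar P\le33K$.

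If $a\in G$, then $\bar P_{aa}\le1-R_{aa}^2\le1/16$, so $|\bar P_{ab}|\le1/4$ for all $b$. If $a\notin G$, then $[I-\bar P]_{aa}=\sum_{b\in G}R_{ab}^2\le R_{aa}-R_{aa}^2\le1/4$. As $I-\bar P\succeq0$, this gives $|\bar P_{ab}|\le1/4$ for distinct $a,b\notin G$. $\blacksquare$

## Appendix B: Proof of Theorem 1

### A. Reduction to Mutual Information

Draw $\bar\Phi$ uniformly from $SO(M)$. We use the following concentration property [15, Ch. 5]: if $F$ is $L$-Lipschitz for the Frobenius norm, then $\log\mathbb Ee^{t(F-\mathbb EF)}\le Ct^2L^2/M$ for all real $t$.

Split the atoms into $k\ge2$ blocks of sizes $m_j\in\{\lfloor M/k\rfloor,\lceil M/k\rceil\}$. Let $p_{mj}$ be the squared norm of the projection of $\phi_m$ on the span of block $j$, and put

$$F(\Phi,\bar\Phi)=\frac1M\sum_m\Big(1-\sum_jp_{mj}^2\Big)\in[0,1].$$

Fix $\Phi$. The gradient of $\sum_jp_{mj}^2$ with respect to row $m$ of $\Phi\bar\Phi^\top$ has norm at most $4$ on the unit ball. Hence $F$ is $4/\sqrt M$-Lipschitz in $\bar\Phi$. Moreover, $\mathbb Ep_{mj}^2=\frac{m_j(m_j+2)}{M(M+2)}$, so $\mathbb EF\ge\lfloor M/2\rfloor/(M+2)\ge1/5$.

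The Donsker–Varadhan inequality, used as in [16], and data processing now give, for every estimator,

$$\mathbb EF(\hat\Phi,\bar\Phi)\ge\frac15-\inf_{t>0}\Big(\frac{I(\bar\Phi;Y)}t+\frac{Ct}{M^2}\Big)\ge\frac15-\frac{C\sqrt{I(\bar\Phi;Y)}}M. \tag{9}$$

We take $\bar v_{an}=\frac12+\delta s_{jn}$ for $a$ in block $j$, where $s_{jn}=\pm1$. For small $c$, the hypothesis ensures $\kappa:=2\delta\le1/2$. We bound $I(\bar\Phi;Y)$ by the mean Kullback–Leibler divergence of the law of $Y$ given $\bar\Phi$ from $\mathcal N(0,I/2)^{\otimes N}$.

### B. Two Priors

Suppose first that $\delta^2\le cM/N$. Take $k=2$, $s_{1n}=1$ and $s_{2n}=-1$. The model has rank one, is $\delta$-separated, and satisfies $I(\bar\Phi;Y)\le MN\kappa^2$. For small $c$, (9) gives $\mathbb EF\ge1/10$, so $\mathbb E\rho^2\ge1/20$ by (6).

Suppose next that $\delta^2\le c\sqrt{K/N}$ and $K\ge2$. Take $k=K$ and independent uniform signs. Given $\bar\Phi$, all blocks of all frames are independent two-component Gaussian mixtures. For a block of size $m$, Gaussian integration gives

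$$1+\chi^2=\frac{(1-\kappa^2)^{-m/2}+(1+\kappa^2)^{-m/2}}2=(1-\kappa^4)^{-m/4}\cosh\Big(\frac m2\,\mathrm{artanh}\,\kappa^2\Big)\le e^{m^2\kappa^4}.$$

The divergence is at most $\log(1+\chi^2)$. Thus $I(\bar\Phi;Y)\le2NM^2\kappa^4/K$, and again $\mathbb EF\ge1/10$.

By Hoeffding's inequality, every two sign sequences differ on at least $N/4$ frames, except with probability $K^2e^{-N/8}$. This probability is at most $1/20$ once $N$ exceeds an absolute constant $N_0$. Outside this exceptional event, the model is $\delta$-separated and $\rho^2\ge F/2$. Some $\delta$-separated model therefore has $\mathbb E\rho^2\ge1/40$.

If $N\le N_0$, then $\sqrt{K/N}\le N_0M/N$ and the first prior suffices. After decreasing $c$, the two cases cover the hypothesis. The bound on $\mathcal E$ follows from Lemma 1. $\blacksquare$

## Appendix C: Proof of Theorem 2

We combine Lemma 2 with the classical affinity-and-covering method for likelihood estimators (see, e.g., [17]). For $\theta=(\Phi,U)$ with $U\ge0$, let $\mathcal C(\theta)$ be the objective (2) with $U$ in place of $WH$. Set $\bar\theta=(\bar\Phi,\bar V)$ and

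$$\mathcal R(\theta)^2=\sum_n\|\Phi^\top\mathrm{Diag}(\min(u_n,1))\Phi-\Sigma_n\|_F^2\le MN.$$

### A. A Fixed Parameter

Let $p_\theta$ be the density of independent centered Gaussian frames with covariances $\Gamma_n=\Phi^\top\mathrm{Diag}(u_n)\Phi+\epsilon I$. Let $Y'=Y+\sqrt\epsilon\,G$, where $G$ is an independent standard Gaussian matrix. Then $Y'$ has density $p_{\bar\theta}$, and

$$\mathcal C(\bar\theta)-\mathcal C(\theta)=2\,\mathbb E_G\log\frac{p_\theta(Y')}{p_{\bar\theta}(Y')}.$$

Jensen's inequality yields

$$\mathbb Ee^{(\mathcal C(\bar\theta)-\mathcal C(\theta))/4}\le\int\sqrt{p_\theta p_{\bar\theta}}=\prod_n\frac{(\det\Gamma_n\det\bar\Gamma_n)^{1/4}}{\det\big((\Gamma_n+\bar\Gamma_n)/2\big)^{1/2}} .$$

Write $s=u_{mn}+\epsilon$ and $t=\bar v_{an}+\epsilon$. By Lemma 2, the negative logarithm of the right side is at least

$$\frac14\sum_{m,a,n}d_{ma}^2\log\frac{(s+t)^2}{4st}\ge\frac14\sum_{m,a,n}d_{ma}^2\Big(\frac{s-t}{s+t}\Big)^2.$$

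Replacing $u_{mn}$ by $\min(u_{mn},1)$ can only decrease the last expression, and then $s+t\le4$. By (5),

$$\mathbb E\exp\Big(\tfrac14\big(\mathcal C(\bar\theta)-\mathcal C(\theta)\big)+\tfrac1{64}\mathcal R(\theta)^2\Big)\le1. \tag{10}$$

### B. Discretization

The event $\|Y\|_F^2\le N^4$ has probability at least $1-N^{-2}$. Work on this event, and set

$$A=N^4/\epsilon+MN,\qquad\eta=1/A,\qquad A'=A+\log(M^2A/\epsilon).$$

Let $\theta^*=(\Phi^*,W^*H^*)$. Comparison with $H=0$ gives $\sum_{m,n}\log(1+u^*_{mn}/\epsilon)\le A$. Hence $u^*_{mn}\le e^A$. Because the columns of $W^*$ are normalized, all entries of $W^*$ and $H^*$ are at most $Me^A$.

Round these entries down to the grid $\{0\}\cup\{e^{-A'+j\eta}:0\le j\le2A'/\eta\}$, and let $U'$ be the product of the rounded factors. A term $w^*_{mk}h^*_{kn}$ with a factor rounded to zero is at most $\epsilon\eta/M$. Every other term loses at most a factor $e^{2\eta}$. Therefore

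$$u'_{mn}+\epsilon\le u^*_{mn}+\epsilon\le e^{2\eta}(u'_{mn}+\epsilon).$$

Also replace $\Phi^*$ by a nearest point $\Phi'$ of an operator-norm $\eta$-net of $\mathcal O(M)$ with at most $(3/\eta)^{M^2}$ points.

Rounding the factors changes $\mathcal C$ by at most $2\eta(\|Y\|_F^2/\epsilon+2MN)$. Rounding the transform changes it by at most $2\eta\|Y\|_F^2/\epsilon$. The quantity $\mathcal R$ changes by at most $C\eta\sqrt{MN}$. All three changes are bounded by absolute constants. The point $\theta'=(\Phi',U')$ lies in a deterministic set $\Theta$ with

$$\log|\Theta|\le C(M^2+KN)\log(N/\epsilon).$$

By (10) and a union bound, with probability at least $1-N^{-2}$, the exponent in (10) is at most $\log(N^2|\Theta|)$ throughout $\Theta$. Since $\mathcal C(\theta^*)\le\mathcal C(\bar\theta)$, we obtain

$$\mathcal R(\theta^*)^2\le C(M^2+KN)\log(N/\epsilon)$$

with probability at least $1-2N^{-2}$. Divide by $MN$, use $\mathcal R^2\le MN$ on the remaining event, and apply (5). $\blacksquare$

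## Appendix D: Proof of Theorem 3

In this appendix, constants may depend on $\epsilon$. We use a standard consequence of Bernstein's inequality and chaining [18, Thm. 3.5], in which $\|\cdot\|_{\psi_1}$ is the subexponential norm.

*Chaining bound.* Let $X_1,\dots,X_N$ be independent continuous processes indexed by a set $T\ni0$ in the centered ball of radius $r$ of $\mathbb R^d$, with $d\le2N$. Suppose that $X_n(0)=0$ and $\|X_n(u)-X_n(u')\|_{\psi_1}\le\kappa\|u-u'\|$. Then

$$\Big\|\sup_{u\in T}\Big|\sum_n\big(X_n(u)-\mathbb EX_n(u)\big)\Big|\Big\|_{L^4}\le C\kappa r\sqrt{dN}. \tag{11}$$

### A. Upper Bound

The function $f(x)=\log(x^2+\epsilon)$ has bounded first and second derivatives. Write

$$\mathcal L(\Phi)=\bar{\mathcal L}(\Phi)+\sum_m\zeta(\phi_m),\qquad\zeta(u)=\sum_n\big(f(u^\top y_n)-\mathbb Ef(u^\top y_n)\big),$$

where $\bar{\mathcal L}$ is the mean of $\mathcal L$. For a standard Gaussian $g$, the function $h(s)=\mathbb E\log(sg^2+\epsilon)$ satisfies $-C\le h''\le-c$ on $[0,1]$. We have

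$$\bar{\mathcal L}(\Phi)-\bar{\mathcal L}(\bar\Phi)=\sum_{m,n}\Big[h\Big(\sum_ad_{ma}^2\bar v_{an}\Big)-\sum_ad_{ma}^2h(\bar v_{an})\Big].$$

Each Jensen gap is comparable to the variance that appears in the proof of (4). Hence

$$cMN\,\mathcal E(\Phi)\le\bar{\mathcal L}(\Phi)-\bar{\mathcal L}(\bar\Phi)\le CMN\,\mathcal E(\Phi). \tag{12}$$

By (11), $\mathbb E\sup_{\|u\|\le1}|\zeta(u)|\le C\sqrt{MN}$. The upper bound follows from (12) and $\mathcal L(\Phi^\bullet)\le\mathcal L(\bar\Phi)$.

### B. Accurate Transforms Gain Little from the Noise

Let $q\le M$ be an integer, to be chosen later. Take $\bar\Phi=I$ and split the coordinates into $q$ nonempty blocks of size at most $2M/q$, with spans $E_j$. On block $j$, set $\bar v_{an}=1-j\delta$ for all $n$, where $q\delta\le1/2$. This model has rank one and is $\delta$-separated. The constants in (13)–(15) below do not depend on $q$ or $\delta$.

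Define

$$Z_1=\max_j\sup_{u\in E_j,\,\|u\|\le1}|\zeta(u)|,\qquad Z_2=\sup_{\|u\|\le1}\|\nabla\zeta(u)\|.$$

Apply (11) on each $E_j$ and sum the fourth moments. Apply it also to $X_n(u,w)=f'(u^\top y_n)\,w^\top y_n$. This gives

$$\mathbb EZ_1\le Cq^{-1/4}\sqrt{MN},\qquad\mathbb EZ_2\le C\sqrt{MN}. \tag{13}$$

Projecting each atom on its nearest $E_j$ shows that, for all $\Phi$,

$$\sum_m\zeta(\phi_m)\ge-M\big(Z_1+\rho(\Phi)Z_2\big). \tag{14}$$

### C. Some Transform Gains More

Let $G$ be the matrix whose row $a$ is $\nabla\zeta(e_a)$, and let $\Omega=(G-G^\top)/2$. The vector $f'(y_n)$ has independent, bounded, centered entries. Thus (11), applied to $(w^\top f'(y_n))(u^\top y_n)$, gives $\mathbb E\|G\|\le C\sqrt{MN}$. For $a\ne b$,

$$\Omega_{ab}=\sum_ny_{an}y_{bn}\Big(\frac1{y_{an}^2+\epsilon}-\frac1{y_{bn}^2+\epsilon}\Big).$$

The summands are independent and centered. Their variances are at least $c$ and their fourth moments at most $C$, because all $\bar v_{an}$ lie in $[1/2,1]$. Hence $\mathbb E\|\Omega\|_F^2\ge cM^2N$ and $\mathbb E\|\Omega\|_F^4\le C(M^2N)^2$. By the Paley–Zygmund inequality, $\|\Omega\|_F^2\ge cM^2N$ with probability at least some $p=p(\epsilon)>0$.

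For a fixed $r\in(0,1)$, let

$$R_a=\sup_{\|u\|\le r}|\zeta(e_a+u)-\zeta(e_a)-\nabla\zeta(e_a)^\top u|.$$

Since $f''$ is bounded, the Taylor remainders satisfy the hypothesis of (11) with $\kappa=Cr$. So $\mathbb ER_a\le Cr^2\sqrt{MN}$. By independence, we also have $\mathbb E|\sum_a\zeta(e_a)|\le C\sqrt{MN}$.

By Markov's inequality, there is an event of probability at least $p/2$ on which the lower bound on $\|\Omega\|_F^2$ holds, and on which $Z_1$, $Z_2$, $\|G\|$, $\sum_aR_a$ and $|\sum_a\zeta(e_a)|$ are at most $10/p$ times their means.

On this event, take $\Phi=\exp(-r\Omega/\|G\|)\in\mathcal O(M)$. It satisfies $\|\Phi-I\|\le r$ and $\big\|\Phi-I+r\Omega/\|G\|\big\|\le r^2/2$. Therefore

$$\sum_m\zeta(\phi_m)\le\sum_a\zeta(e_a)-r\frac{\|\Omega\|_F^2}{\|G\|}+\frac{Mr^2}2\|G\|+\sum_aR_a\le M\sqrt{MN}\Big(\frac CM-cr+Cr^2\Big). \tag{15}$$

Choose $r$ small and then $M_0$ large, so that this is at most $-c_1M\sqrt{MN}$ for some $c_1=c_1(\epsilon)>0$.

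### D. Conclusion

In this model, $\mathcal E\le q^2\delta^2$ for every transform. Combining $\mathcal L(\Phi^\bullet)\le\mathcal L(\Phi)$ with (12)–(15), we obtain on the same event

$$Cq^{-1/4}+C\rho(\Phi^\bullet)\ge c_1-Cq^2\delta^2\sqrt{N/M}.$$

Fix $q=q(\epsilon)$ so that $Cq^{-1/4}\le c_1/3$, and enlarge $M_0$ so that $M_0\ge q$. If $\delta^2\le c\sqrt{M/N}$ with $c$ small enough, then $q\delta\le1/2$ and the subtracted term is at most $c_1/3$. Thus $\rho(\Phi^\bullet)\ge c$ with probability at least $p/2$. Taking the largest allowed $\delta$ and using Lemma 1 completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem 4

Put $\tau=12\log N$. For a standard Gaussian vector $g$ and a Lipschitz function $F$, the Maurey–Pisier inequality [19, Thm. 2.2] implies

$$\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le\mathbb Ee^{2\lambda^2\|\nabla F(g)\|^2}. \tag{16}$$

Diagonalization also gives

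$$\mathbb Ee^{t\|Bg\|^2}\le e^{2t\|B\|_F^2}\quad\text{if }\|B\|\le1\text{ and }0\le t\le\tfrac14. \tag{17}$$

We apply both bounds after a linear change of variables, to Gaussian vectors with covariance at most $I$.

### A. One Frame

Fix $(\Phi,P)$ and $n$. Set $x=\Phi y_n$, $A=\Phi\Sigma_n\Phi^\top$, $s=\mathrm{diag}(A)$ and $\Delta_n=\Delta_P(A)$. Let $Q(y_n)=\psi(x)^\top\widetilde P\psi(x)$, and let $\bar Q$ be the same function for $(\bar\Phi,\bar P)$.

By Cauchy–Schwarz, truncation changes each mean by at most $CM^2e^{-\tau/4}\le C/N$. Lemma 3 therefore gives

$$\mathbb E(Q-\bar Q)\le-\Delta_n+C/N. \tag{18}$$

Let $x'_a=x_a\mathbf 1\{x_a^2\le\tau\}$. Almost surely, $\nabla Q=4\Phi^\top(x'\circ\widetilde P\psi(x))$. Since $s\circ x=Ax-\mathrm{off}(A)x$ and $\Phi^\top Ax=\Sigma_ny_n$, we can write $\nabla Q=4\Sigma_ny_n-4\Phi^\top w$, where

$$w=\mathrm{off}(A)x+s\circ(x-x')+x'\circ\Big[(I-P)s+\tfrac23\,\mathrm{diag}(P)\circ s-\widetilde P(\psi(x)-s)\Big].$$

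The large term $4\Sigma_ny_n$ does not depend on $(\Phi,P)$, so it cancels in $\nabla(Q-\bar Q)$.

Let $z=\psi(x)-\mathbb E\psi(x)$. We have $\|\mathbb E\psi(x)-s\|\le C$, $\|\widetilde P\|\le1$ and $\|\widetilde P\|_F^2\le\|P\|_F^2\le33K$. With (7), this gives

$$\|w\|^2\le C\big(\|\mathrm{off}(A)x\|^2+\|x-x'\|^2+\tau\|\widetilde Pz\|^2+\tau\Delta_n+\tau K\big).$$

We bound the exponential moments of the three random terms, for $t\ge0$.

1. Since $\|\mathrm{off}(A)\|\le1$, (7) and (17) give $\mathbb Ee^{t\|\mathrm{off}(A)x\|^2}\le e^{4t\Delta_n}$ for $t\le1/4$.

2. We have $\|x-x'\|^2\le\sum_a(2x_a^2-\tau)_+$, which is convex in $x$. Adding an independent $\mathcal N(0,I-A)$ vector and using Jensen's inequality gives $\mathbb Ee^{\|x-x'\|^2/8}\le(1+\sqrt2e^{-\tau/8})^M\le e^{\sqrt2}$. Hence $\mathbb Ee^{t\|x-x'\|^2}\le e^{12t}$ for $t\le1/8$.

3. The function $u^\top\psi(x)$ is $2\sqrt\tau\|u\|$-Lipschitz, so (16) gives $\mathbb Ee^{u^\top z}\le e^{8\tau\|u\|^2}$. For an independent $g$ and $t\le1/(64\tau)$, it follows that
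$$\mathbb Ee^{t\|\widetilde Pz\|^2}=\mathbb Ee^{\sqrt{2t}\,g^\top\widetilde Pz}\le\mathbb Ee^{16t\tau\|\widetilde Pg\|^2}\le e^{Ct\tau K}.$$

The same bounds hold at $(\bar\Phi,\bar P)$, where $\Delta_n=0$. By (16) and Hölder's inequality, for $0<\lambda\le c/\tau$,

$$\log\mathbb Ee^{\lambda(Q-\bar Q-\mathbb E(Q-\bar Q))}\le C\lambda^2(\tau\Delta_n+\tau^2K). \tag{19}$$

### B. Uniformity

Sum (18) and (19) over the independent frames, and note that $\sum_n\Delta_n\ge MN\mathcal E(\Phi)/2$ by (7). For $c$ small enough,

$$\log\mathbb E\exp\Big(\lambda\big(\mathcal J(\Phi,P)-\mathcal J(\bar\Phi,\bar P)\big)+\tfrac\lambda4MN\,\mathcal E(\Phi)\Big)\le C+C\lambda^2\tau^2KN.$$

On the event $\|Y\|_F\le N^2$, both $\mathcal J$ and $MN\mathcal E$ are $N^C$-Lipschitz in $(\Phi,P)$. They are therefore approximated within $1$ on a deterministic net of $\mathcal O(M)\times\mathcal P$ of log-cardinality at most $CM^2\tau$. A union bound and the optimality of $(\Phi^\diamond,P^\diamond)$ give, with probability at least $1-2N^{-2}$,

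$$\mathcal E(\Phi^\diamond)\le C\Big(\frac{M\tau}{\lambda N}+\frac{\lambda\tau^2K}M\Big).$$

Choose $\lambda=(c/\tau)\min(1,M/\sqrt{KN})$, and use $\mathcal E\le1$ on the remaining event. $\blacksquare$

## Appendix F: Proofs of Theorem 5 and Lemma 4

For Theorem 5, we work in coordinates where $\bar\Phi=I$, and write $\ell=\log N$.

### A. A Comparison Point

Let $O=(o_{kn})\in\mathbb R^{K\times N}$ have orthonormal rows whose span contains the rows of $\bar V$. Set $\xi_n=y_ny_n^\top-\Sigma_n$ and

$$\Lambda_k=\frac1{\sqrt N}\sum_no_{kn}\Sigma_n,\qquad X_k=\frac1{\sqrt N}\sum_no_{kn}\xi_n,\qquad\mathcal G^\circ=\sum_k(\Lambda_k+X_k)\otimes(\Lambda_k+X_k).$$

Since $\Sigma_n=\sqrt N\sum_ko_{kn}\Lambda_k$, we have $\sum_k\Lambda_k^2\preceq I$ and

$$\mathcal T=\mathcal G^\circ-\sum_kX_k\otimes X_k+\mathcal S,\qquad\mathcal S=\frac1N\sum_n\xi_n\otimes\xi_n.$$

The mean of $\mathcal S$ is the map $U\mapsto2\sum_k\Lambda_kU\Lambda_k$. By Cauchy–Schwarz, a map $U\mapsto\sum_kA_kUB_k$ with symmetric coefficients has norm at most $\|\sum A_k^2\|^{1/2}\|\sum B_k^2\|^{1/2}$. With $\chi^2=\|\sum_kX_k^2\|$, it follows that

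$$\lambda^\circ:=\|\mathcal W(\mathcal G^\circ)-\mathcal T\|\le\Big\|\sum_kX_k\otimes X_k\Big\|+\|\mathcal S-\mathbb E\mathcal S\|+4\chi+2\chi^2.$$

We use [20, Thm. I]. If $Z=\sum_nZ_n$ is a sum of independent centered matrices of dimensions at most $N^2$, and $\nu=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$, then

$$\mathbb E\|Z\|^2\le C\ell\nu+C\ell^2\,\mathbb E\max_n\|Z_n\|^2.$$

Gaussian moment bounds give

$$\|\mathbb E\xi_n^2\|\le CM,\qquad\mathbb E\|\xi_n\|_F^4\le CM^4,\qquad\mathbb E\langle\xi_n,U\rangle^4\le C\|U\|_F^4,\qquad\mathbb E\max_n\|\xi_n\|_F^4\le C(M\ell)^4.$$

Apply the cited bound to three matrices: $[X_1,\dots,X_K]$, the matrix whose columns are the vectorized $X_k$, and $\mathcal S-\mathbb E\mathcal S$. In each case $\nu\le CM^2/N$, using $OO^\top=I$ and $K\le M$. Setting $\omega=\sum_k\|X_k\|_F^2$, we obtain

$$\mathbb E\lambda^\circ\le C\ell^4\Big(\frac{M^2}N+\frac M{\sqrt N}\Big),\qquad\mathbb E\omega\le\frac{CKM^2}N. \tag{20}$$

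### B. Proof of Theorem 5

For $\mathcal G=\sum_kB_k\otimes B_k$ with $b_k=\mathrm{diag}(B_k)$, define

$$\Gamma=\sum_kb_kb_k^\top,\qquad\Omega=\sum_k\mathrm{off}(B_k)^{\circ2},\qquad\Delta=\sum_k\Delta_{\bar P}(B_k)=\mathrm{tr}\,\mathcal G-\langle\bar P,\Gamma+2\Omega\rangle.$$

Hats and circles denote these quantities at $\hat{\mathcal G}$ and $\mathcal G^\circ$, and $\hat\lambda=\|\mathcal W(\hat{\mathcal G})-\mathcal T\|$. If $T$ is the compression of $\mathcal W(\mathcal G)$ to diagonal matrices, then $\widetilde T=\Gamma+2\Omega$. Hence, for every $Z\succeq0$ with $\mathrm{tr}Z\le33K$,

$$|\langle Z,\hat\Gamma+2\hat\Omega-\Gamma^\circ-2\Omega^\circ\rangle|\le55K(\hat\lambda+\lambda^\circ). \tag{21}$$

Since $\bar P$ fixes $\mathrm{diag}(\Lambda_k)$, (7) gives $\Delta^\circ\le\frac32\omega$. Near-optimality of $\hat{\mathcal G}$ and (21) with $Z=\bar P$ then imply

$$\hat\Delta+55K\hat\lambda\le\tfrac32\omega+165K\lambda^\circ+1/N=:\upsilon. \tag{22}$$

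In particular, $\sum_k\|\mathrm{off}(\hat B_k)\|_F^2\le2\upsilon$.

Given $\Phi$, set $\Xi=I-(\Phi^{\circ2})^\top\Phi^{\circ2}$. Then $0\preceq\Xi\preceq I$ and $b^\top\Xi b=\|\mathrm{off}(\Phi\,\mathrm{Diag}(b)\Phi^\top)\|_F^2$. Let $\Pi$ be the projector on the range of $\bar P$, and let $Z=\Pi\Xi\Pi$. As $\Pi$ fixes $\mathrm{diag}(\Lambda_k)$,

$$\begin{aligned}M\mathcal E(\Phi)&=\sum_k\mathrm{diag}(\Lambda_k)^\top Z\,\mathrm{diag}(\Lambda_k)\le2\langle Z,\Gamma^\circ\rangle+2\omega\\&\le2\langle Z,\hat\Gamma\rangle+C\upsilon\le4\langle\Xi,\hat\Gamma\rangle+C\upsilon .\end{aligned}$$

The second inequality uses (21), (22) and $|Z_{ab}|\le1$. The third uses $\langle I-\Pi,\hat\Gamma\rangle\le\langle I-\bar P,\hat\Gamma\rangle\le\hat\Delta$.

Conditionally on $Y$, apply Lemma 4 with $A_k=\mathrm{Diag}(\hat b_k)$. It gives $\langle\Xi,\hat\Gamma\rangle\le C\ell^3\upsilon$ at $\Phi=\hat\Phi$, with probability at least $0.9$. By Markov's inequality, $\upsilon\le10\,\mathbb E\upsilon$ with probability at least $0.9$. The error bound follows from (20). Step 1 is a semidefinite program of polynomial size, which gives the running time. $\blacksquare$

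### C. Proof of Lemma 4

Let $\alpha_1,\dots,\alpha_M\in\mathbb R^J$ be the joint eigenvalues of $(A_k)$, and let $\eta=\sum_k\|B_k-A_k\|_F^2$.

*1) Reducing the number of matrices.* Replace both families by the same $d=\lceil C\log M\rceil$ linear combinations, with independent $\mathcal N(0,1/d)$ coefficients. By the Johnson–Lindenstrauss lemma [21] and Markov's inequality, with probability at least $0.98$, no $\|\alpha_a-\alpha_b\|^2$ shrinks by more than a factor $2$, and $\eta$ grows by at most a factor $100$. In view of (4), we may assume $J=d$.

Put $\beta=\sum_k\|B_k\|_F^2$. If $\eta>\beta$, then $\sum_k\|A_k\|_F^2\le4\eta$ and every $\Phi$ works. Assume therefore that $\eta\le\beta$.

*2) Finding a tight frame.* For $\mu\in\mathbb R^d$, let $Q_\mu=\sum_k(B_k-\mu_kI)^2$ and $Q'_\mu=\sum_k(A_k-\mu_kI)^2$. In the semidefinite order, each is at most twice the other plus $2\sum_k(B_k-A_k)^2$. For a finite list $\mathcal Z\subset\mathbb R^d$, solve to accuracy $\gamma$ the program

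$$\min\sum_{\mu\in\mathcal Z}\langle Q_\mu,F_\mu\rangle\quad\text{subject to }F_\mu\succeq0,\ \ \sum_\mu F_\mu=I.$$

By Carathéodory's theorem, we can rescale the $F_\mu$ so that at most $M^2+1$ are nonzero, without changing their sum or the objective.

Let $\sigma=\sum_\mu\langle Q'_\mu,F_\mu\rangle$ and $\mathrm{cost}(\mathcal Z)=\sum_a\mathrm{dist}^2(\alpha_a,\mathcal Z)$. Assigning each joint eigenvector to its nearest center gives a feasible point of value at most $2\,\mathrm{cost}(\mathcal Z)+2\eta$. The support $\mathcal Z'$ of the solution therefore satisfies

$$\mathrm{cost}(\mathcal Z')\le\sigma\le4\,\mathrm{cost}(\mathcal Z)+6\eta+2\gamma.$$

Start from $\mathcal Z'=\{0\}$, for which $\sigma\le4\beta$. To form the next list, take an $r/8$-net of the ball of radius $r$ around each point of $\mathcal Z'$. Do so for every $r=2^i\sqrt{\gamma/M}$, $i\ge0$, up to the first value exceeding $\sqrt{8\beta+4\gamma}$. Cubic lattices provide such nets with $C^d=M^{O(1)}$ points.

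As long as $\sigma\le8\beta+4\gamma$, the new list has cost at most $(\sigma+\gamma)/16$. Solving the program again gives $\sigma_{\rm new}\le\sigma/4+6\eta+3\gamma$, which preserves this condition. After $O(\log(2+\beta/\gamma))$ rounds, $\sigma\le C(\eta+\gamma)$. Factoring the $F_\mu$ yields vectors $f_j$ and centers $\mu_j$ with

$$\sum_jf_jf_j^\top=I,\qquad\sum_{j,k}\|(A_k-\mu_{jk}I)f_j\|^2=\sigma.$$

*3) Extracting a basis.* We use the sampling scheme for determinantal processes of [22]. Start with $\Pi=I$. When the projector $\Pi$ has rank $m$, draw $j$ with probability $\|\Pi f_j\|^2/m$. Output the atom $u=\Pi f_j/\|\Pi f_j\|$, and replace $\Pi$ by $\Pi-uu^\top$. At this step, let

$$\iota_m=\sum_k\|(I-\Pi)A_k\Pi\|_F^2,\qquad a_m=\sum_k\|(I-\Pi)A_ku\|^2,\qquad b_m=\sum_k\|(\Pi-uu^\top)A_ku\|^2.$$

Then $\iota_{m-1}=\iota_m-a_m+b_m$ and $\iota_M=\iota_0=0$. The total off-diagonal energy is thus $\sum_m(a_m+b_m)=2\sum_ma_m$.

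We have $b_m\le\sum_k\|\Pi(A_k-\mu_{jk}I)u\|^2$ and

$$\Pi(A_k-\mu_{jk}I)\Pi f_j=\Pi(A_k-\mu_{jk}I)f_j-\Pi A_k(I-\Pi)f_j.$$

The frame identity then gives

$$\mathbb E[a_m\mid\Pi]=\iota_m/m,\qquad\mathbb E[b_m\mid\Pi]\le(\sqrt\sigma+\sqrt{\iota_m})^2/m.$$

Let $x^2=\max_m\mathbb E\iota_m$ and $h=\sum_{m\le M}1/m$. Summing the increments of $\iota_m$ gives $x^2\le h(\sigma+2x\sqrt\sigma)$, so $x\le3h\sqrt\sigma$. The expected off-diagonal energy is therefore at most $2hx^2\le18h^3\sigma$. Markov's inequality completes the proof. $\blacksquare$
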